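\documentclass{article}

\usepackage{hyperref,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\title{Satisficing Paths in Average-Reward Markov Games: Non-existence and Exponential Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many algorithms in multi-agent reinforcement learning (MARL) obey the rule ``win-stay, lose-shift'': an agent who is best responding keeps its strategy, and all other agents may switch freely. The resulting sequences of joint strategies are called satisficing paths. Fu, Huang, Wang and Wang \cite{fu} proved that in a finite discounted Markov game such a path leads from every stationary joint strategy to an equilibrium, and their argument needs at most one step per player. Can the discounting be removed, if every sub-game is assumed to have an equilibrium? This paper gives a negative answer for stationary mixed strategies under the average reward. In a game with two players and five states, no satisficing path enters the equilibrium set from outside. With six players, the shortest path to an equilibrium can be exponentially long in the number of states, and it is PSPACE-hard to decide whether a path exists from a given start. Every sub-game of these games has a stationary equilibrium. The results persist for approximate best responses with a small tolerance, which is constant for two players and inverse polynomial for six. They also transfer to approximate paths in games with discount factor $\gamma$, as long as all nonzero action probabilities are sufficiently large compared with $1-\gamma$.
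\end{abstract}

\section{Introduction}

Markov games are the standard model of multi-agent reinforcement learning (MARL). Several agents act in a common environment, and each of them repeatedly revises a strategy that maps states to distributions over actions. The revisions form a path $(\pi^t)_{t\geq 0}$ of joint strategies, which an algorithm tries to steer to an equilibrium.

Many algorithms share one constraint: an agent does not revise a strategy that is already a best response. A path with this property is a satisficing path \cite{yay}. Nothing is required of the other agents. Hence, if no short satisficing path to an equilibrium exists, then no algorithm obeying the constraint reaches an equilibrium quickly, however much information and coordination it has.

Fu, Huang, Wang and Wang \cite{fu} proved a general existence theorem, in which the players are divided into groups and a group stays when all its members are best responding. A finite path to an equilibrium exists from every start provided that $a)$ the strategy sets are convex and compact, $b)$ the payoffs are continuous, and analytic along every closed segment in one player's strategy set, and $c)$ every sub-game obtained by freezing some groups has an equilibrium. By grouping the decisions of one agent at all states, they deduced that finite discounted Markov games always have such paths.

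The other standard criterion in reinforcement learning is the long-run average reward. Under it a stationary equilibrium need not exist \cite{gillette,bigmatch}, so condition $c)$ has to be assumed. Condition $a)$ still holds, and the payoffs are pointwise limits of payoffs that satisfy $b)$. This suggests the following question.

\begin{question} \label{question}
Suppose that every sub-game of a finite average-reward Markov game has a stationary equilibrium. Must a satisficing path of stationary strategies lead from every start to an equilibrium? When such a path exists, must there be a short one?
\end{question}

\textbf{Contributions.} Both answers are negative. All games below have two actions, one deciding player at each non-absorbing state, and rewards in $[-1,1]$, and they satisfy the assumption of Question~\ref{question}. The tolerance of a best response is denoted by $\epsilon$.
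$1)$ There is a game with two players and five states in which, for every $0\leq\epsilon<1/5$, no $\epsilon$-satisficing path leads from a non-equilibrium to an $\epsilon$-equilibrium (Theorem~\ref{theorem:two}).
$2)$ Six players can simulate any space-bounded computation (Theorem~\ref{theorem:six}). With $m$ states and $0\leq\epsilon\leq m^{-20}$, the shortest path from a given start to an $\epsilon$-equilibrium can have length $2^{\Omega(m)}$, and its existence is PSPACE-hard to decide (Corollaries~\ref{corollary:length} and~\ref{corollary:pspace}). Under any discount factor $\gamma<1$, the same games have exact paths of at most six steps.
$3)$ For a suitable positive tolerance, the obstructions remain in the discounted games unless the path uses a positive probability of order at most $1-\gamma$, up to a factor polynomial in $m$ (Corollary~\ref{corollary:discounted}).

Section~\ref{section:formalization} fixes the definitions and introduces waiting games, the class that contains all examples. Section~\ref{section:structure} describes best responses in this class and gives the two-player example. Section~\ref{section:length} contains the six-player construction and its corollaries. Section~\ref{section:discussion} discusses the scope of the results.

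\textbf{Related work.} The satisficing principle underlies regret testing \cite{foster,germano}. Yongacoglu, Arslan and Y\"uksel \cite{yay} defined $\epsilon$-satisficing paths and proved that, for all $\epsilon\geq0$, they lead to $\epsilon$-equilibria in two-player and in symmetric discounted Markov games. Exact paths exist in all finite normal-form games \cite{yapy} and in all finite discounted Markov games \cite{fu}. These results use mixed strategies and the continuity of the payoffs.

The closest negative result concerns pure strategies. Yongacoglu, Hickey, Arslan, Pavel and Y\"uksel \cite[Figure~3]{genwag} gave a $3\times3$ game whose pure equilibrium cannot be reached by pure satisficing paths from certain starts. That obstruction disappears once mixing is allowed \cite{yapy}. Lemma~\ref{lemma:trap} uses the same best-response pattern, but realizes it in a Markov game where mixing does not help. The underlying discontinuity of the average reward is classical \cite{gillette,bigmatch}.

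PSPACE-hardness is known for pure best-response dynamics in succinct games with many players \cite{fabrikant,mirrokni}, and for predicting a fixed rule of policy iteration \cite{fearnley}. Here the number of players is fixed and no update rule is prescribed. A player who is unsatisfied at a single state may rewrite its mixed strategy at all states, and several players may do so at once. The simulation has to withstand all such moves. It combines the usual window encoding of Turing machine computations \cite{sipser} with a mutual exclusion lock.

\section{Formalization} \label{section:formalization}

\subsection{Markov game and satisficing path}

A finite Markov game has finite sets of players $I$, states $X$ and actions $S_i$, a transition kernel, and rewards $g_i$. In this paper the reward $g_i(x)$ depends only on the state. A strategy is a map $\pi_i:X\to\Delta S_i$, so all strategies are stationary and may be mixed. For a joint strategy $\pi$ and an initial state $x$, the average payoff and the normalized discounted payoff are
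$$
h_{i,x}(\pi)=\lim_{T\to\infty}\frac1T\,\mathbb{E}_{\pi,x}\sum_{t=0}^{T-1}g_i(x^t),
\qquad
h^\gamma_{i,x}(\pi)=(1-\gamma)\,\mathbb{E}_{\pi,x}\sum_{t\geq0}\gamma^t g_i(x^t).
$$
The average payoff is meant unless a discount factor $\gamma\in[0,1)$ is specified.

\begin{definition}
The regret of player $i$ at $\pi$ is
$$
r_i(\pi)=\max_{x\in X}\ \sup_{\sigma_i}\ \big(h_{i,x}(\sigma_i,\pi_{-i})-h_{i,x}(\pi)\big).
$$
Player $i$ is $\epsilon$-satisfied if $r_i(\pi)\leq\epsilon$, and $\pi$ is an $\epsilon$-equilibrium if all players are $\epsilon$-satisfied. A sequence $(\pi^t)$ is an $\epsilon$-satisficing path if
$$
r_i(\pi^t)\leq\epsilon\quad\Rightarrow\quad\pi_i^{t+1}=\pi_i^t
$$
for all $i$ and $t$. The path $(\pi^t)_{t=0}^T$ has length $T$. The prefix $\epsilon$ is omitted when $\epsilon=0$. The discounted notions are defined in the same way from $h^\gamma$.
\end{definition}

Against stationary opponents a player faces a finite Markov decision process. Under either criterion, some deterministic stationary strategy is optimal in it from all initial states \cite{puterman}. So history-dependent deviations would not change the regret.

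\begin{definition}
A game has the sub-game property if, for every $J\subset I$ and every choice of strategies for the players outside $J$, the players in $J$ have strategies at which all of them are satisfied.
\end{definition}

\begin{remark} \label{remark:discounted}
In a discounted game, a satisficing path of length at most $|I|$ leads from any start to an equilibrium. This can be read off from the proofs of Theorem~2 and Corollary~3 in \cite{fu}. They show that an equilibrium is one step away whenever no admissible step lowers the number of satisfied players. From a non-equilibrium, this number can be lowered at most $|I|-1$ times.
\end{remark}

\subsection{Waiting game}

\begin{definition}
A waiting game has the state set $X=Y\cup\{*\}$, where $*$ is absorbing and $Y$ is partitioned into sets $(Y_i)_{i\in I}$. Every player has the actions \emph{wait} and \emph{go}. At $y\in Y_i$ only the action of the owner $i$ matters. If the owner waits, the state remains $y$. If the owner goes, the next state is drawn from a distribution $Q(y,\cdot)$ with $Q(y,*)>0$.
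\end{definition}

Write $\pi(y)$ for the probability that the owner of $y$ goes. The \emph{waiting set} of $\pi$ is $W=\{y\in Y\mid\pi(y)=0\}$. Let $Q_W$ be the $X\times X$ matrix with row $Q(y,\cdot)$ for $y\in Y\setminus W$ and zero rows elsewhere. Its powers tend to zero geometrically, because each nonzero row has positive mass on $*$. Therefore the equations
\begin{equation} \label{equation:value}
v(x)=g_i(x)\quad(x\in W\cup\{*\}),\qquad v(y)=(Qv)(y)\quad(y\in Y\setminus W)
\end{equation}
have a unique solution $v=v_i^W$. Here $(Qv)(y)=\sum_xQ(y,x)v(x)$.

\begin{definition}
The advantage at $y\in Y_i$ is
$$
a^W(y)=(Qv_i^W)(y)-g_i(y).
$$
The game has gap $\Gamma>0$ if every nonzero advantage, for every $W$, has absolute value at least $\Gamma$.
\end{definition}

\section{Structural properties} \label{section:structure}

This section rests on two lemmas. Lemma~\ref{lemma:sign} reduces best responses to the signs of the advantages. Lemma~\ref{lemma:trap} analyzes a gadget with four states, which yields Theorem~\ref{theorem:two} and is used again in Section~\ref{section:length}.

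\begin{lemma} \label{lemma:sign}
In a waiting game, let $\pi$ have waiting set $W$.
\begin{enumerate}
\item The play almost surely comes to rest at a state of $W\cup\{*\}$, and $h_{i,x}(\pi)=v_i^W(x)$ is the expected reward at that state.
\item Player $i$ is satisfied if and only if $a^W\leq0$ on $Y_i\cap W$ and $a^W\geq0$ on $Y_i\setminus W$.
\item If the game has gap $\Gamma$, then $r_i(\pi)=0$ or $r_i(\pi)\geq\Gamma$. So $\epsilon$-satisficing paths and $\epsilon$-equilibria are the same for all $0\leq\epsilon<\Gamma$.
\end{enumerate}
\end{lemma}

The proof, in Appendix~\ref{appendix:sign}, is the standard policy improvement argument. Its main consequence is that all positive probabilities of going are equivalent, since a finite delay does not affect the average reward.

\begin{definition}
Players $1$ and $2$ of a waiting game form a trap if the following conditions hold.
\begin{enumerate}
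\item Each of them owns two states.
\item Going from any of these four states leads to each of the four with probability $1/5$. With the remaining probability $1/5$, the next state is drawn from a common distribution $\mu$ on $X\setminus(Y_1\cup Y_2)$.
\item The pair $(g_1,g_2)$ equals $(0,-1)$ on $Y_1$ and $(1,0)$ on $Y_2$.
\end{enumerate}
\end{definition}

\begin{lemma} \label{lemma:trap}
Let players $1$ and $2$ form a trap, and put $k_i=|W\cap Y_i|$. Suppose that
$$
\sum_x\mu(x)v_1^W(x)=-1+\kappa,\qquad\sum_x\mu(x)v_2^W(x)=1+\kappa .
$$
Then the advantages on $Y_1$ and on $Y_2$ are, respectively,
\begin{equation} \label{equation:trap}
\frac{k_2-1+\kappa}{1+k_1+k_2}\qquad\text{and}\qquad\frac{1-k_1+\kappa}{1+k_1+k_2}.
\end{equation}
Moreover:
\begin{enumerate}
\item If $\kappa=0$ and $(k_1,k_2)=(1,1)$, both players are satisfied.
\item If $\kappa=0$ and $(k_1,k_2)\neq(1,1)$, exactly one of them is satisfied, and this player $i$ has $k_i\neq1$. Hence $(k_1,k_2)\neq(1,1)$ also holds after any satisficing step.
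\item If $\kappa\geq2$, player $i\in\{1,2\}$ is satisfied if and only if $k_i=0$.
\end{enumerate}
\end{lemma}

The computation is given in Appendix~\ref{appendix:trap}. When $\kappa=0$, a player who waits at exactly one state makes the opponent indifferent. The opponent is then not allowed to complete the equilibrium.

\begin{theorem} \label{theorem:two}
There is a two-player waiting game with five states and rewards in $\{-1,0,1\}$ that has the sub-game property, and in which the following holds for every $0\leq\epsilon<1/5$. If $\pi^0$ is not an equilibrium, then every $\epsilon$-satisficing path from $\pi^0$ satisfies
$$
\max\{r_1(\pi^t),r_2(\pi^t)\}\geq1/5\qquad\text{for all }t.
$$
This applies in particular to every fully mixed $\pi^0$.
\end{theorem}

\begin{proof}
Take a trap together with the state $*$. Let $\mu$ be the point mass at $*$, and set $g_1(*)=-1$ and $g_2(*)=1$. Then $\kappa=0$ for every $W$. By Equation~\ref{equation:trap} the game has gap $1/5$, so Lemma~\ref{lemma:sign} reduces the claim to $\epsilon=0$.

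\textbf{Sub-games.} By Lemma~\ref{lemma:trap}, the equilibria are exactly the joint strategies with $k_1=k_2=1$. So the full game has an equilibrium. A sub-game with one player has one because best responses exist.

\textbf{Paths.} A non-equilibrium $\pi^0$ has $(k_1,k_2)\neq(1,1)$. By Lemma~\ref{lemma:trap} this persists along the path, and at each step one player is unsatisfied. The regret of that player is at least $1/5$ by Lemma~\ref{lemma:sign}. Finally, a fully mixed strategy has $k_1=k_2=0$, so it is not an equilibrium.
\end{proof}

\begin{remark} \label{remark:grouped}
The example also limits the general theorem of \cite{fu}. Treat each $y\in Y_i$ as a separate player with strategy $\pi(y)\in[0,1]$ and payoff $h_{i,y}$, and take $Y_1,Y_2$ as the groups. The proof of Lemma~\ref{lemma:sign} shows that this player is best responding exactly when the sign condition holds at $y$. So the grouped paths of \cite{fu} are the paths of Theorem~\ref{theorem:two}. Conditions $a)$ and $c)$ hold, and the payoffs are constant along every open segment. Condition $b)$ therefore cannot be replaced by analyticity on open segments.
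\end{remark}

\section{Length of paths} \label{section:length}

In this section the trap is attached to a machine run by four more players. The machine can release the trap only after completing an accepting computation. Theorem~\ref{theorem:six} states the simulation, and three corollaries follow from it.

\begin{definition}
A computation consists of a finite alphabet $\Sigma$ with $|\Sigma|\geq2$, a subset $\Sigma_{\rm acc}\subset\Sigma$, a rule $f:\Sigma^3\to\Sigma$, and a word $w^0\in\Sigma^{\mathbb{Z}_n}$ with $n\geq3$. It generates the words
$$
w^{t+1}_k=f(w^t_{k-1},w^t_k,w^t_{k+1}),\qquad k\in\mathbb{Z}_n .
$$
It is required that $w^{t+2}\neq w^t$ for all $t$, and that $w_0^t\in\Sigma_{\rm acc}$ implies $w_0^{t+1}\in\Sigma_{\rm acc}$. The acceptance time $T^*$ is the first $t$ with $w^t_0\in\Sigma_{\rm acc}$, or $\infty$ if there is none.
\end{definition}

Fix a computation. Let $U=\mathbb{Z}_n\times\Sigma^3$ be the set of \emph{windows}, and let
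$$
K^t=\{(k,w^t_{k-1},w^t_k,w^t_{k+1})\mid k\in\mathbb{Z}_n\}
$$
be the windows of $w^t$. Then $K^{t+2}\neq K^t$. Let $U_{\rm acc}$ consist of the windows at position $0$ whose middle symbol lies in $\Sigma_{\rm acc}$. Thus $K^t$ meets $U_{\rm acc}$ if and only if $t\geq T^*$. For $u=(k,\alpha_{-1},\alpha_0,\alpha_1)\in U$ and $C,C'\subset U$, define
\begin{align*}
F(u)&=\{(k+d,\tau)\in U\mid d\in\{-1,0,1\},\ f(\tau)=\alpha_d\},\\
D(C,C')&=\sum_{u\in C'}\big(2|F(u)\cap C|-5\big).
\end{align*}

\begin{proposition} \label{proposition:score}
The score $D(C,C')$ is nondecreasing in $C$, and $D(K^t,C')\geq n$ holds if and only if $C'=K^{t+1}$.
\end{proposition}

The short proof is in Appendix~\ref{appendix:length}.

\textbf{The game.} Put $p=|U|\geq24$ and $\delta=p^{-4}$, and write $\bar\jmath=1-j$ for $j\in\{0,1\}$. There are six players.
\begin{itemize}
\item The \emph{register player} $R_j$ owns the states $(j,u)$ for $u\in U$. Going from $(j,u)$ leads to each $(\bar\jmath,u')$ with $u'\in F(u)$ with probability $\delta$, and to each of two states $z_0,z_1$ with probability $\delta^2$.
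\item The \emph{lock player} $L_j$ owns the single state $z_j$. Going from $z_j$ leads to each $(\bar\jmath,u)$, $u\in U$, with probability $\delta^2$, and to $z_{\bar\jmath}$ with probability $\delta^2$.
\item Players $1$ and $2$ form a trap. Its distribution $\mu$ gives mass $\delta$ to each state $(0,u)$ with $u\in U_{\rm acc}$.
\end{itemize}
In each of these distributions the remaining mass is put on $*$. There are $m=2p+7$ states, and $Q(y,*)\geq1/10$ for all $y$.

Player $R_j$ has reward $1$ at $z_j$ and $0$ elsewhere. With $c=\sum_{u\in U}(2|F(u)|-5)$, the rewards of $L_j$ are
$$
\begin{array}{c|ccccc}
\text{state}&(j,u)&(\bar\jmath,u)&z_{\bar\jmath}&z_j&\text{others}\\ \hline
\text{reward}&2/\delta&2|F(u)|-5&2p^2&\delta^2(c-n+\tfrac12)&0
\end{array}
$$
Outside the four trap states, $(g_1,g_2)=(-1,1)$, except that both rewards are increased by $2/\delta^3$ at $z_1$.

For a waiting set $W$, register $j$ is called \emph{open} if $z_j\in W$ and \emph{closed} otherwise. Its \emph{content} is $C_j=\{u\in U\mid(j,u)\notin W\}$.

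\begin{lemma} \label{lemma:machine}
The following statements hold for every waiting set $W$.
\begin{enumerate}
\item All advantages of $R_j$ are zero if register $j$ is closed, and at least $\delta^2$ if it is open.
\item The advantage of $L_j$ has absolute value at least $\delta^2/4$. It is negative if and only if register $\bar\jmath$ is closed and $D(C_j,C_{\bar\jmath})\geq n$.
\item Lemma~\ref{lemma:trap} applies with $\kappa\geq2$ if register $1$ is open and $C_0$ meets $U_{\rm acc}$, and with $\kappa=0$ otherwise.
\end{enumerate}
\end{lemma}

The estimates are carried out in Appendix~\ref{appendix:machine}. Informally, a closed register is frozen because its owner is indifferent. A lock can open a register that stores $K^t$ only when the other register is closed and stores $K^{t+1}$.

\begin{theorem} \label{theorem:six}
From a computation one can construct, in polynomial time, a six-player waiting game with $m=2n|\Sigma|^3+7$ states, rational data and rewards in $[-1,1]$, together with a deterministic joint strategy $\pi^0$, such that:
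\begin{enumerate}
\item The game has the sub-game property and gap $2m^{-20}$.
\item For every $0\leq\epsilon\leq m^{-20}$, an $\epsilon$-satisficing path from $\pi^0$ to an $\epsilon$-equilibrium exists if and only if $T^*<\infty$. In that case the shortest such path has length between $T^*$ and $3T^*+5$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lemma:machine} and Equation~\ref{equation:trap}, the game above has gap $\delta^2/4$. Divide all rewards by $4p^{12}$. They then lie in $[-1,1]$, and the gap becomes $p^{-20}/16\geq2m^{-20}$. By Lemma~\ref{lemma:sign} it suffices to treat $\epsilon=0$, and for this the scaling is irrelevant.

Let $\pi^0$ be a deterministic strategy in which both registers are closed, $C_0=K^0$, $C_1=K^1$, and players $1$ and $2$ go at all their states.

\textbf{Sub-games.} Freeze any set of players at arbitrary strategies, and call the others free. Let each free register player go at all its states. By Lemma~\ref{lemma:machine} this is a best response to everything. Both contents are now fixed.

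The best response of $L_j$ is to wait if $D(C_j,C_{\bar\jmath})\geq n$ and $L_{\bar\jmath}$ goes, and to go otherwise. If only one lock is free, let it play this response. Suppose both are free. If $D(C_0,C_1)\geq n$, let $L_0$ wait and $L_1$ go. If not, let $L_0$ go and let $L_1$ play its best response. In both cases both locks are satisfied.

These choices determine $\kappa$, and they remain best responses whatever happens in the trap. If one trap player is free, let it play a best response. If both are free, choose $k_1=k_2=1$ when $\kappa=0$, and $k_1=k_2=0$ when $\kappa\geq2$. By Lemma~\ref{lemma:trap}, all free players are satisfied.

\textbf{Lower bound.} Say that a joint strategy \emph{stores} $t$ if register $j=t\bmod2$ is closed and has content $K^t$.

Suppose that $\pi$ stores $t$ but not $t+1$. Then $R_j$ is satisfied by Lemma~\ref{lemma:machine}. By the same lemma and Proposition~\ref{proposition:score}, the advantage of $L_j$ could be negative only if register $\bar\jmath$ were closed with content $K^{t+1}$. That is excluded, so $L_j$, who is going, is also satisfied. Hence every satisficing step from $\pi$ leads to a strategy that stores $t$.

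Suppose instead that $\pi$ stores both $t$ and $t+1$. It does not store $t+2$, since $K^{t+2}\neq K^t$. By the previous paragraph, every satisficing step from $\pi$ leads to a strategy that stores $t+1$.

Since $\pi^0$ stores $0$, induction shows that on any satisficing path each $\pi^s$ stores some $t\leq s$. Assume that $\kappa\neq0$ at $\pi^s$. Then register $1$ is open, so this $t$ is even and $C_0=K^t$. Moreover $C_0$ meets $U_{\rm acc}$, which gives $s\geq t\geq T^*$.

Thus $\kappa=0$ at all steps $s<T^*$. Initially $(k_1,k_2)=(0,0)$. By Lemma~\ref{lemma:trap}, at each of these steps $(k_1,k_2)\neq(1,1)$ and one trap player is unsatisfied. So no equilibrium is reached before step $T^*$, and none is ever reached if $T^*=\infty$.

\textbf{Upper bound.} Suppose that the current strategy stores $t$ and $t+1$, as $\pi^0$ does for $t=0$. Put $j=t\bmod2$. Perform three steps, in each of which a single player moves to a deterministic strategy.
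\begin{enumerate}
\item Player $L_j$ is going and has a negative advantage. It switches to waiting, which opens register $j$.
\item Player $R_j$ waits at $p-n>0$ states and has positive advantages. It changes its content to $K^{t+2}$.
\item Since $K^{t+1}\neq K^{t+3}$, Proposition~\ref{proposition:score} gives $D(K^{t+2},K^{t+1})<n$. So $L_j$ is waiting and has a positive advantage. It switches to going.
\end{enumerate}
Each mover is unsatisfied, and the resulting strategy stores $t+1$ and $t+2$.

Let $T^*<\infty$, and choose an odd $t$ with $T^*\leq t\leq T^*+1$. After $3t$ steps both registers are closed, $C_1=K^t$ and $C_0=K^{t+1}$. Now let $L_1$ open register $1$, and then let $R_1$ go at all its states, so that $C_1=U$.

This strategy is an equilibrium. Both register players are satisfied. Player $L_0$ goes, and its advantage is positive because register $1$ is open. Player $L_1$ waits, and its advantage is negative because register $0$ is closed and $D(U,K^{t+1})\geq D(K^t,K^{t+1})\geq n$. Finally $C_0$ meets $U_{\rm acc}$, so $\kappa\geq2$, and the trap players still have $k_1=k_2=0$. The path has length $3t+2\leq3T^*+5$.
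\end{proof}

\begin{corollary} \label{corollary:length}
There is a constant $b>0$ such that, for infinitely many $m$, some six-player waiting game with $m$ states, rewards in $[-1,1]$ and the sub-game property has a start with the following behavior. For every $0\leq\epsilon\leq m^{-20}$, an $\epsilon$-satisficing path to an $\epsilon$-equilibrium exists, and every such path has length at least $2^{bm}$.

Conversely, in any waiting game with $m$ states, if a satisficing path leads from a given start to an equilibrium, then one of length less than $2^m$ does.
\end{corollary}

\begin{corollary} \label{corollary:pspace}
Given a waiting game with rational data and a deterministic start, it is PSPACE-complete to decide whether a satisficing path leads to an equilibrium. Hardness already holds for six-player games with rewards in $[-1,1]$ and the sub-game property. For these games it also holds for $\epsilon$-satisficing paths to $\epsilon$-equilibria with any $0\leq\epsilon\leq m^{-20}$, where $m$ is the number of states.
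\end{corollary}

Both corollaries are derived in Appendix~\ref{appendix:complexity} by applying Theorem~\ref{theorem:six} to Turing machines.

The last corollary returns to the discounted setting of \cite{fu}. For $0<\eta\leq1$, call $\pi$ \emph{$\eta$-coarse} if every $\pi(y)$ lies in $\{0\}\cup[\eta,1]$. This includes all strategies whose probabilities are multiples of $\eta$.

\begin{corollary} \label{corollary:discounted}
Use the normalized discounted payoffs $h^\gamma$.
\begin{enumerate}
\item In the game of Theorem~\ref{theorem:two}, start from the strategy that always goes. Every $\frac1{10}$-satisficing path to a $\frac1{10}$-equilibrium has $0<\pi^t(y)\leq200(1-\gamma)$ for some $t$ and $y$.
\item In the game of Theorem~\ref{theorem:six}, let $\epsilon=m^{-20}$ and $1-\gamma<\eta m^{-20}/40$. Then the second conclusion of that theorem holds for paths of $\eta$-coarse strategies.
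\end{enumerate}
\end{corollary}

Appendix~\ref{appendix:discounted} proves this by comparing the two criteria on coarse strategies.

\section{Discussion} \label{section:discussion}

The existence theorem of \cite{fu} combines equilibria in all sub-games with regularity of the payoffs. The results above show that the first ingredient alone gives no guarantee, even in finite Markov games. For every $\gamma<1$, six players can reach an equilibrium within six satisficing steps, regardless of the number of states. Under the average reward they may need exponentially many steps, or have no path at all. Corollary~\ref{corollary:discounted} locates the difference: an approximate path that escapes these obstructions has to create delays comparable to the horizon $1/(1-\gamma)$, up to a polynomial factor.

Some lack of ergodicity is necessary. If every joint strategy induces an irreducible chain, then the average payoff is a rational function without poles on the strategy space, and all sub-games have stationary equilibria \cite{sobel}. The general theorem of \cite{fu} then applies directly.

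\textbf{Open problems.} Two players are the fewest possible in Theorem~\ref{theorem:two}, but six is not shown to be minimal in Theorem~\ref{theorem:six}. Can shortest paths be exponentially long with two players?

The tolerance in Theorem~\ref{theorem:six} decreases polynomially with the number of states. Does the exponential bound hold with a constant tolerance and a fixed number of players?

The strategies in this paper are stationary, whereas \cite{fu} also treats strategies that recall the last $k$ joint actions. Can a bounded amount of recall restore satisficing paths under the average reward?

\textbf{Conclusion.} For stationary strategies, the existence of satisficing paths in finite Markov games does not extend from discounted to average rewards, even when every sub-game has an equilibrium. It fails with two players and five states. With six players, paths can be exponentially long and their existence is PSPACE-hard to decide.

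\newpage
\appendix
\section*{Appendix}

\section{Some proofs in Section~\ref{section:structure}}

\subsection{Proof of Lemma~\ref{lemma:sign}} \label{appendix:sign}

\begin{proof}
From each $y\in Y\setminus W$ the chain jumps to $*$ with probability $\pi(y)Q(y,*)>0$, and all states of $W\cup\{*\}$ are absorbing. So the play almost surely comes to rest. By bounded convergence, $h(x)=h_{i,x}(\pi)$ is the expected reward at the resting state. Hence $h=g_i$ on $W\cup\{*\}$. For $y\in Y\setminus W$, conditioning on the first step gives
$$
h(y)=(1-\pi(y))h(y)+\pi(y)(Qh)(y).
$$
Since $\pi(y)>0$, this says $h(y)=(Qh)(y)$. So $h$ solves Equation~\ref{equation:value}, which proves the first statement.

A deviation of player $i$ replaces $W$ by a set $W'$ that agrees with $W$ outside $Y_i$, and every such set can occur. Put $d=v_i^{W'}-v_i^W$. Subtracting the two instances of Equation~\ref{equation:value} gives $d=e+Q_{W'}d$, where
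$$
e(x)=\begin{cases}
a^W(x),&x\in W\setminus W',\\
-a^W(x),&x\in W'\setminus W,\\
0,&\text{otherwise}.
\end{cases}
$$
Therefore $d=\sum_{l\geq0}Q_{W'}^le$.

If the sign conditions hold, then $e\leq0$ and $d\leq0$ for every deviation, so player $i$ is satisfied. If they fail at $y\in Y_i$, let $W'$ differ from $W$ only at $y$. Then $e\geq0$, and
$$
r_i(\pi)\geq d(y)\geq e(y)=|a^W(y)|>0 .
$$
This proves the second and third statements.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:trap}} \label{appendix:trap}

\begin{proof}
For $i\in\{1,2\}$, the number $H_i=(Qv_i^W)(y)$ is the same at all four trap states. By Equation~\ref{equation:value}, it is also the value of $v_i^W$ at each of the $4-k_1-k_2$ trap states outside $W$. Thus
\begin{align*}
5H_1&=(4-k_1-k_2)H_1+k_2+(-1+\kappa),\\
5H_2&=(4-k_1-k_2)H_2-k_1+(1+\kappa).
\end{align*}
Since $g_i=0$ on $Y_i$, the advantage on $Y_i$ equals $H_i$. Solving for $H_i$ gives Equation~\ref{equation:trap}.

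For $\kappa=0$, Lemma~\ref{lemma:sign} gives the following table of satisfied players.
$$
\begin{array}{c|ccc}
&k_2=0&k_2=1&k_2=2\\ \hline
k_1=0&2&1&1\\
k_1=1&2&1\text{ and }2&2\\
k_1=2&1&1&2
\end{array}
$$
The first two statements follow, because a satisfied player keeps its strategy. For $\kappa\geq2$ both advantages are positive, which gives the third.
\end{proof}

\section{Some proofs in Section~\ref{section:length}} \label{appendix:length}

\begin{proof}[Proof of Proposition~\ref{proposition:score}]
Monotonicity is clear from the definition. Let $u=(k,\alpha_{-1},\alpha_0,\alpha_1)$. The set $K^t$ has exactly one window at position $k+d$, and $f$ maps its three symbols to $w^{t+1}_{k+d}$. The positions $k-1,k,k+1$ are distinct, so
$$
|F(u)\cap K^t|=|\{d\in\{-1,0,1\}\mid\alpha_d=w^{t+1}_{k+d}\}|.
$$
Hence $2|F(u)\cap K^t|-5$ equals $1$ for the $n$ windows $u\in K^{t+1}$, and is at most $-1$ for all others. The sum over $C'$ reaches $n$ exactly when $C'=K^{t+1}$.
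\end{proof}

\subsection{Proof of Lemma~\ref{lemma:machine}} \label{appendix:machine}

\begin{proof}
\textbf{Registers.} By Lemma~\ref{lemma:sign}, the value of $R_j$ is the probability of coming to rest at $z_j$. If register $j$ is closed, this value vanishes everywhere, and so do the advantages. If it is open, the value is nonnegative and equals $1$ at $z_j$. The advantage at $(j,u)$ is then at least $Q((j,u),z_j)=\delta^2$.

\textbf{Locks.} Let $v$ be the value of $L_j$. All rewards of $L_j$ have absolute value at most $2/\delta$, so $|v|\leq2/\delta$. In particular, each transition of probability $\delta^2$ contributes at most $2\delta$ in absolute value to $Qv$. Also $v(*)=0$. Four successive estimates follow from Equation~\ref{equation:value}.

First, $|v(\bar\jmath,u)|\leq3p$ for all $u$. If $u\notin C_{\bar\jmath}$, the value is $2|F(u)|-5$. If $u\in C_{\bar\jmath}$, its absolute value is at most $p\delta\cdot2/\delta+4\delta\leq3p$.

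Second, if $u\in C_j$, the first estimate gives
$$
|v(j,u)|\leq p\delta\cdot3p+4\delta\leq4\delta p^2 .
$$
If $u\notin C_j$, then $v(j,u)=2/\delta$.

Third, if $u\in C_{\bar\jmath}$, the second estimate gives
$$
\big|v(\bar\jmath,u)-2|F(u)\setminus C_j|\big|\leq p\delta\cdot4\delta p^2+4\delta\leq5\delta .
$$
Moreover,
$$
2|F(u)\setminus C_j|=\big(2|F(u)|-5\big)-\big(2|F(u)\cap C_j|-5\big).
$$
So $\sum_{u\in U}v(\bar\jmath,u)$ differs from $c-D(C_j,C_{\bar\jmath})$ by at most $5\delta p$.

Fourth, $v(z_{\bar\jmath})=2p^2$ if register $\bar\jmath$ is open, and $|v(z_{\bar\jmath})|\leq2\delta(p+1)$ if it is closed.

Since $(Qv)(z_j)=\delta^2\big(\sum_uv(\bar\jmath,u)+v(z_{\bar\jmath})\big)$, the last two estimates yield
$$
a^W(z_j)=\delta^2\Big(n-D(C_j,C_{\bar\jmath})-\tfrac12+2p^2\,\mathbf{1}[z_{\bar\jmath}\in W]+\theta\Big),
\qquad|\theta|\leq8\delta p\leq\tfrac14 .
$$
The score is an integer and is at most $2p^2$. So the bracket has absolute value at least $1/4$. It is negative exactly when $z_{\bar\jmath}\notin W$ and $D(C_j,C_{\bar\jmath})\geq n$.

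\textbf{Trap.} No transition enters the trap from outside. Let $\rho$ be the probability that a play started from $\mu$ comes to rest at $z_1$. By the choice of $g_1$ and $g_2$ outside the trap, the assumption of Lemma~\ref{lemma:trap} holds with $\kappa=2\rho/\delta^3$.

If register $1$ is closed, the play cannot rest at $z_1$, so $\rho=0$. If $C_0$ misses $U_{\rm acc}$, the play rests at the state drawn from $\mu$, and again $\rho=0$. Otherwise, choose $u\in C_0\cap U_{\rm acc}$. The play starts at $(0,u)$ with probability $\delta$. It then leaves this state almost surely, and moves to the resting state $z_1$ with probability $\delta^2$. So $\rho\geq\delta^3$ and $\kappa\geq2$.
\end{proof}

\subsection{Proofs of Corollary~\ref{corollary:length} and Corollary~\ref{corollary:pspace}} \label{appendix:complexity}

\begin{proof}
\textbf{Turing machines.} Consider a deterministic one-tape machine whose head stays within $n\geq3$ cells on a given input. Normalize it so that it accepts with the head at cell $0$, and so that a halting configuration repeats forever. Write a configuration as a word whose letters record the tape symbol and, at the head position, the control state. Each letter of the next configuration is a function of three consecutive letters of the current one. Cyclic indexing causes no difficulty, since the head never leaves the $n$ cells.

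Add to each letter a counter modulo $3$ that increases at every step. This ensures $w^{t+2}\neq w^t$. Let $\Sigma_{\rm acc}$ be the set of letters that carry the accepting state. The result is a computation whose alphabet depends only on the machine, and $T^*$ is the time at which the machine accepts.

\textbf{Lower bounds.} Take a fixed machine that runs a binary counter on $n-2$ cells between two end markers and accepts at overflow. Then $2^{n-2}\leq T^*<\infty$ and $m=O(n)$. Theorem~\ref{theorem:six} gives the lower bound in Corollary~\ref{corollary:length}.

For a language in PSPACE, take a machine that decides it in polynomial space. Theorem~\ref{theorem:six} is then a polynomial-time reduction from this language to the path problem. This gives the hardness statements in Corollary~\ref{corollary:pspace}.

\textbf{Upper bounds.} By Lemma~\ref{lemma:sign}, the set of satisfied players depends only on the waiting set. Form a directed graph on the subsets of $Y$, with an edge from $W$ to $W'$ if they agree on $Y_i$ for every player $i$ who is satisfied at $W$. Every satisficing path projects to a walk in this graph. Conversely, every walk from the initial waiting set lifts to a satisficing path: satisfied players keep their strategies, and the others choose deterministic strategies with the prescribed waiting states.

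The graph has $2^{m-1}$ vertices, which gives the upper bound in Corollary~\ref{corollary:length}. The satisfied players at a vertex can be found in polynomial time, by solving Equation~\ref{equation:value} and checking signs. So a walk to an equilibrium can be guessed vertex by vertex in polynomial space. By Savitch's theorem, nondeterministic polynomial space equals PSPACE \cite{sipser}. This completes Corollary~\ref{corollary:pspace}.
\end{proof}

\subsection{Proof of Corollary~\ref{corollary:discounted}} \label{appendix:discounted}

\begin{proposition} \label{proposition:compare}
Let a waiting game have rewards in $[-1,1]$ and gap $\Gamma$, and let $Q(y,*)\geq q>0$ for all $y$. Suppose that $1-\gamma<\eta q\Gamma/8$. At every $\eta$-coarse joint strategy, a player is $\frac\Gamma2$-satisfied for $h^\gamma$ if and only if it is satisfied for $h$.
\end{proposition}

\begin{proof}
Under an $\eta$-coarse strategy, let $\tau$ be the time at which the play comes to rest. Before this time, each step leads to $*$ with probability at least $\eta q$. So $\mathbb{E}\tau\leq1/(\eta q)$, and
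$$
|h^\gamma_{i,x}-h_{i,x}|
=(1-\gamma)\Big|\mathbb{E}\sum_{t<\tau}\gamma^t\big(g_i(x^t)-g_i(x^\tau)\big)\Big|
\leq\frac{2(1-\gamma)}{\eta q}<\frac\Gamma4 .
$$
Under both criteria, the supremum in the regret is attained by a deterministic deviation. Such a deviation keeps the joint strategy $\eta$-coarse. Hence the two regrets differ by less than $\Gamma/2$. By Lemma~\ref{lemma:sign}, the average regret is either $0$ or at least $\Gamma$. The discounted regret is less than $\Gamma/2$ in the first case and greater than $\Gamma/2$ in the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corollary:discounted}]
For the first statement, take a finite $\frac1{10}$-satisficing path to a $\frac1{10}$-equilibrium, and let $\eta$ be the least positive value of $\pi^t(y)$ on it. Assume on the contrary that $\eta>200(1-\gamma)$. Apply Proposition~\ref{proposition:compare} with $q=\Gamma=1/5$. The path is then a satisficing path to an equilibrium for the average reward. It starts with $k_1=k_2=0$, which contradicts Theorem~\ref{theorem:two}.

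For the second statement, apply Proposition~\ref{proposition:compare} with $q=1/10$ and $\Gamma=2m^{-20}$. Among $\eta$-coarse strategies, the discounted $\epsilon$-satisficing paths and $\epsilon$-equilibria are exactly the satisficing paths and equilibria for the average reward. So the non-existence statement and the lower bound of Theorem~\ref{theorem:six} carry over. The upper bound does too, because the path constructed there is deterministic.
\end{proof}

\end{document}
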